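# A note on the number of particles needed to do without the normalising constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler divergence has the target as its only minimiser and its gradient flows do not depend on the normalising constant, but it involves the density of the approximation. Kernel discrepancies involve only samples. We ask how many samples a kernel must take as arguments to share these two properties, when it sees the unnormalised target only at the samples. On a space of $K$ states the answer is $\Theta(K^{1/3})$. Below this threshold, if the target is always a minimiser then so is every distribution obtained from it by discarding states. On $\mathbb R^d$, no finite number of samples is enough for a local kernel to penalise mode collapse. If rescaling the target by $c$ may change the speed of the flow, a bounded number of samples suffices exactly when the speed is multiplied by $c^{-s}$ for a positive integer $s$.

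## 1 Introduction

Many algorithms for sampling from a distribution $\pi$ follow the gradient flow of a functional $\mu\mapsto\mathcal F(\mu|\gamma)$, where $\gamma=Z\pi$ and $Z$ is unknown. The flow is unaffected by $Z$ if

$$\mathcal F(\mu|c\gamma)-\mathcal F(\mu|\gamma)\quad\text{is independent of }\mu,\text{ for every }c>0\text{ and every }\gamma.\tag{1}$$

Condition (1) singles out the Kullback–Leibler (KL) divergence among $f$-divergences (Chen et al., 2023) and among separable Bregman divergences (Crucinio, 2025).

Crucinio (2025) observes that kernel discrepancies escape both characterisations, and that the kernel Stein discrepancy (KSD; Gorham and Mackey, 2017; Korba et al., 2021) satisfies (1). The squared KSD is the expectation of a function of two independent particles, so it needs no density for $\mu$. However, it does not distinguish a target with isolated modes from one of those modes (Wenliang and Kanagawa, 2020; Zhang et al., 2022). The remedy of Liu et al. (2023) first locates the modes of the target.

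It is natural to ask whether a better kernel, possibly a function of $m>2$ particles, could satisfy (1) and have $\pi$ as its only minimiser. We show that on a space of $K$ states, which one may think of as $K$ isolated modes, the least such $m$ is of order $K^{1/3}$ (Proposition 1). The lower bound assumes no boundedness or regularity of the kernel, and it excludes every positive penalty for mode collapse, however small. The upper bound lies well below the $K^{1/2}$ draws needed to see a repeated state under the uniform distribution. We extend the lower bound to $\mathbb R^d$ in Proposition 2, and treat the relaxed condition of Crucinio (2025) in Section 4.

The closest work is that of Frongillo et al. (2022). They show that the divergences with an unbiased estimator from $m$ draws are the polynomials of degree at most $m$ in $\mu$. In their setting the target is normalised or can be sampled, and two draws suffice for every $K$. Gulrajani et al. (2019) and Xu (2026) give limits on estimating diversity and missing mass from finitely many samples or evaluations. Limits on estimation do not decide where a functional is minimised, as the examples in Section 2.1 show.

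Our tools come from the polynomial method in query complexity. The symmetrisation is that of Minsky and Papert (1969), and Lemma 2 refines an interpolation bound of Zhandry (2012). Lemma 3 starts from the idea behind the cube-root quantum algorithms of Brassard et al. (1998) and Aaronson et al. (2020), which is to draw a sample and then amplify the probability of returning to it.

### Notation

Except in Section 3.3, $E=\{1,\dots,K\}$. A *target* is a non-zero function $\gamma:E\to[0,\infty)$, with $Z=\sum_x\gamma(x)$ and $\pi=\gamma/Z$. The probability measure $\mu$ is always supported in $\operatorname{supp}\gamma$. For non-empty $S\subseteq\operatorname{supp}\gamma$ we set $\gamma_S=\gamma1_S$, and write $Z_S$ for its mass and $\pi_S=\gamma_S/Z_S$.

For a finite list $a$ of positive numbers, $|a|$ is its length and $Z(a)$ its sum. Concatenation is written $(a,b)$, and $t^{[n]}$ is the list of $n$ copies of $t$. Given lists $g_1,g_2,\dots$, we write $g_U$ for the concatenation of the $g_i$ with $i\in U$.

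## 2 Background

### 2.1 Particle discrepancies

**Definition 1.** A *discrepancy of order $m$* is a functional

$$\mathcal F(\mu|\gamma)=\sum_{x_1,\dots,x_m}h\big((x_1,\gamma(x_1)),\dots,(x_m,\gamma(x_m))\big)\,\mu(x_1)\cdots\mu(x_m),$$

where $h:(E\times(0,\infty))^m\to\mathbb R$ is any symmetric function. It is *proper* if $\pi$ minimises $\mathcal F(\cdot|\gamma)$ for every target $\gamma$, and *strictly proper* if $\pi$ is always the only minimiser.

This covers the expectation of any integrable loss computed from $m$ independent draws from $\mu$, the values of $\gamma$ at those draws, and auxiliary randomness. Equivalently, $\mathcal F$ is a polynomial in $\mu$ of degree at most $m$, and the coefficient of each monomial depends on $\gamma$ only at the states occurring in that monomial. Additive terms depending on $\gamma$ alone affect neither minimisers nor flows, and are omitted.

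Three examples show that the difficulty lies in combining (1) with finite order.

- For normalised targets, $\sum_x\mu(x)^2-2\sum_x\mu(x)\pi(x)$ has order 2 and unique minimiser $\pi$.
- The $\chi^2$ functional $\sum_x\mu(x)^2/\gamma(x)$ has order 2 and is strictly proper, but violates (1).
- The KL functional $\sum_x\mu(x)\log(\mu(x)/\gamma(x))$ is strictly proper and satisfies (1), but has no finite order.

None of these looks at the target outside $\operatorname{supp}\mu$, yet all of them penalise mode collapse. Indeed, $\mathcal F(\pi_S|\gamma)=\mathcal F(\pi_S|\gamma_S)$, so the penalty for $\pi_S$ is the difference between the minimum values for $\gamma_S$ and for $\gamma$. The minimum value is $1/Z$ for $\chi^2$ and $-\log Z$ for KL. We therefore study which minimum values can occur.

### 2.2 The minimum value

Averaging $h$ over all relabellings of $E$ preserves the order, properness, strict properness and (1). We call the resulting discrepancy *exchangeable*. Its minimum value depends only on the list $a$ of positive values of $\gamma$, up to reordering. All lists below have length at most $K$.

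**Lemma 1.** *Let $\mathcal F$ be proper and exchangeable, of order $m<K$. After subtracting a constant from $h$, its minimum value $\ell(a)$ has the following properties.*

1. *If $a$ is non-empty, then $\ell(a,b)\le\ell(a)$.*
2. *There is a symmetric function $\Lambda$ of lists such that*
$$W(a):=Z(a)^m\ell(a)=\sum_{T:\,1\le|T|\le m-1}\Lambda(a_T),\tag{2}$$
*where $a_T$ is the sublist indexed by $T$.*
3. *If $\mathcal F(\mu|c\gamma)-\alpha\mathcal F(\mu|\gamma)$ is independent of $\mu$ for every $\gamma$, then $\ell(ca)=\alpha\ell(a)$.*

*Proof.* The first property is the inequality $\mathcal F(\pi|\gamma)\le\mathcal F(\pi_S|\gamma)=\mathcal F(\pi_S|\gamma_S)$.

Next we show that $h$ is constant on tuples of distinct states. Fix a set $T$ of $m-1$ states, two further states $y,y'$, and positive values of $\gamma$ on all of them. For $U\subseteq T$, first-order optimality for the target restricted to $U\cup\{y,y'\}$ gives

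$$\sum_{x\in(U\cup\{y,y'\})^{m-1}}[h(y,x)-h(y',x)]\prod_i\gamma(x_i)=0,$$

where the values of $\gamma$ are suppressed in the arguments of $h$. Multiply by $(-1)^{|U|}$ and sum over $U$. Only the tuples containing every element of $T$ survive, so $h(y,T)=h(y',T)$. By exchangeability and symmetry, the value of $h$ at distinct states is unchanged when any one value of $\gamma$ is changed. It is thus a constant, which we subtract. Grouping the remaining tuples by their set of states gives (2).

Finally, let $\gamma$ have full support. The difference in the third property is a homogeneous polynomial of degree $m$ which is constant on the simplex, so it equals $\beta(\sum_x\mu(x))^m$ for some $\beta$. Its coefficient of $\mu(1)\cdots\mu(m)$ is zero, so $\beta=0$. Taking $\mu=\pi_S$ proves the claim for all lists. ∎

We shall use (2) through the following consequence:

$$\text{in }\sum_{U\subseteq\{1,\dots,k\}}(-1)^{|U|}W(a,g_U)\text{, only the terms whose index set meets every }g_i\text{ survive.}\tag{3}$$

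In particular, this sum vanishes when $k=m$.

### 2.3 Two polynomial estimates

**Lemma 2.** *Let $P$ be a polynomial of degree at most $m$ divisible by $x^k$, where $1\le k\le m$. For $n\ge4m^3/k^2$,*

$$|P(1/n)|\le\Big(\frac{30m^3}{k^2n}\Big)^k\max_{r\in\{1,\dots,4m^3\}}|P(1/r)|.$$

Bounds at the scale $m^3/n$, and the interpolation nodes used to prove them, are due to Zhandry (2012). We need the additional factor $k^{-2}$. The proof is in Appendix A.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. For all integers $N\ge2$ and $K\ge1$ there is a homogeneous symmetric polynomial $G$ of degree $5N$ in $K$ variables such that:*

1. *every monomial of $G$ contains a repeated variable;*
2. *$0\le G\le1$ on the simplex, and $G(\delta_x)\ge1-C_0/N^3$;*
3. *$G((1-t)p+t\delta_y)\ge G(p)-C_0/N^3$ whenever $p$ is a probability vector, $p(y)=0$ and $0<t<1$.*

The probability of a repetition among $N$ draws is the obvious polynomial with the first property, but it is small for the uniform distribution on many more than $N^2$ states. The polynomial $G$ stays close to 1 for up to a constant multiple of $N^3$ states. It is constructed in Appendix B.

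## 3 Main Result

**Proposition 1.**

*(i) Let $K\ge11000\,m^3$. If a discrepancy of order $m$ is proper and satisfies (1), then*

$$\mathcal F(\pi_S|\gamma)=\mathcal F(\pi|\gamma)$$

*for every target $\gamma$ and every non-empty $S\subseteq\operatorname{supp}\gamma$.*

*(ii) For every $K$ there is a strictly proper discrepancy satisfying (1) of order at most $CK^{1/3}$, where $C$ is an absolute constant.*

*Hence the least order of a strictly proper discrepancy satisfying (1) is $\Theta(K^{1/3})$.*

### 3.1 Proof of the lower bound

The difference $\mathcal F(\pi_S|\gamma)-\mathcal F(\pi|\gamma)$ is non-negative for every relabelling of $h$. If its average is zero, then it is zero for $h$ itself. We may therefore assume that $\mathcal F$ is exchangeable, and it suffices to show that $\ell\equiv0$ in Lemma 1. For $m=1$ this is (2), so let $m\ge2$.

We first show that appending $O(m^3)$ heavy states halves $\ell$. We then use this fact repeatedly to reduce the number of states needed, until $\ell$ decays too quickly to be compatible with (2).

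**Step 1: $\ell(a)\ge0$ whenever $1\le|a|\le K-60m^3$.** Let $t=Z(a)$. By (2), $W(a,t^{[n-1]})$ is a polynomial in $n$ of degree at most $m-1$. Dividing by $(nt)^m$ gives

$$\ell(a,t^{[n-1]})=P(1/n),\qquad1\le n\le60m^3,$$

with $\deg P\le m$ and $P(0)=0$. This sequence is non-increasing. If $\ell(a)<0$, its largest absolute value is non-zero and is attained at $n=60m^3$. This contradicts Lemma 2 with $k=1$. Note that this step does not use (1).

**Step 2: halving.** Let $2^J\le m<2^{J+1}$. For $0\le j\le J$ define

$$b_j=\lceil360m^3/4^j\rceil\le361m^3/4^j,$$

and set $L_0=K-420m^3$ and $L_j=L_{j-1}-2^j(j+4)b_{j-1}$. We prove by induction on $j$ that

$$1\le|a|\le L_j\quad\Longrightarrow\quad\ell(a,t^{[b_j]})\le\tfrac12\ell(a)\ \text{ for all sufficiently large }t.\tag{4}$$

Fix $a$ and put $k=2^j$. If $j\ge1$, choose one after another $(k-1)(j+4)$ blocks, each consisting of $b_{j-1}$ equal numbers. Take the entries of each block so large that appending it at least halves $\ell$ for every list made of $a$ and some of the earlier blocks. This is possible by induction, since there are finitely many such lists and their lengths are at most $L_{j-1}$.

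Arrange the blocks into lists $g_1,\dots,g_{k-1}$ of $j+4$ blocks each. If $j=0$ there are no such lists. In both cases, monotonicity and Step 1 give

$$0\le\ell(a,g_U,t^{[n]})\le2^{-(j+4)|U|}\ell(a)$$

for all $U\subseteq\{1,\dots,k-1\}$, $t>0$ and $1\le n\le360m^3$.

Take any $t$ so large that $(1+Z(a,g_U)/t)^m\le2$ for all $U$, and consider

$$P(1/n)=(nt)^{-m}\sum_U(-1)^{|U|}W(a,g_U,t^{[n]}).$$

By (3), a surviving index set meets each of the $k-1$ lists $g_i$, so it contains at most $m-k$ entries of $t^{[n]}$. The sum is therefore a polynomial in $n$ of degree at most $m-k$. Hence $P$ is a polynomial of degree at most $m$ divisible by $x^k$.

The contribution of $U=\emptyset$ to $P(1/n)$ lies between $\ell(a,t^{[n]})$ and $2\ell(a)$. The other contributions have total absolute value at most

$$2\big[(1+2^{-j-4})^k-1\big]\ell(a)\le2(e^{1/16}-1)\ell(a)\le\tfrac14\ell(a).$$

Thus $|P(1/n)|\le3\ell(a)$ for $n\le4m^3$, and Lemma 2 gives $|P(1/b_j)|\le3\cdot12^{-k}\ell(a)\le\frac14\ell(a)$. It follows that

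$$\ell(a,t^{[b_j]})\le|P(1/b_j)|+\tfrac14\ell(a)\le\tfrac12\ell(a),$$

which proves (4). Moreover, $b_J\le1444m$ and

$$L_J\ge K-420m^3-1444m^3\sum_{j\ge1}(j+4)2^{-j}=K-9084m^3\ge1916m^3.$$

**Step 3: conclusion.** By (1) and Lemma 1, $\ell$ takes the same value $M\ge0$ on all lists of length one. Apply (4) with $j=J$ a total of $m+2$ times, starting from such a list. This produces a list $g$ with

$$\ell(g)\le2^{-m-2}M,\qquad|g|\le1+1444m(m+2)\le2889m^2\le L_J.$$

Let $g_1,\dots,g_m$ be copies of $g$. The lists $(t,g_U)$ have length at most $2890m^3$, so $0\le\ell(t,g_U)\le\ell(g)$ for $U\ne\emptyset$. By (3),

$$t^mM=W(t)\le\sum_{U\ne\emptyset}W(t,g_U)\le2^m\big(t+mZ(g)\big)^m\ell(g).$$

Letting $t\to\infty$ gives $M\le M/4$, so $M=0$.

By monotonicity and Step 1, $\ell$ vanishes on all lists of length at most $m-1$. Induction on the length in (2) now gives $\Lambda\equiv0$. Hence $\ell$ vanishes on all lists, including those of length close to $K$. ∎

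### 3.2 Proof of the upper bound

We first choose the minimum value, and then build a discrepancy which attains it.

**Step 1: the minimum value.** Let $N=\lceil(4C_0K)^{1/3}\rceil$, take $G$ from Lemma 3, and put $\varepsilon=C_0/N^3\le1/(4K)$. Adding states one at a time shows that $G\ge1-K\varepsilon\ge3/4$ on the simplex. Define

$$v(\gamma)=-|\operatorname{supp}\gamma|\,G(\pi)^2.$$

If $\gamma'$ is obtained by adding one state to a target $\gamma$ with $n$ states, then

$$v(\gamma)-v(\gamma')=G(\pi')^2-n\big[G(\pi)^2-G(\pi')^2\big]\ge\tfrac9{16}-2n\varepsilon>0.$$

Therefore

$$v(\gamma_S)>v(\gamma)\qquad\text{for }\emptyset\ne S\subsetneq\operatorname{supp}\gamma.\tag{5}$$

**Step 2: a functional which is critical at each $\pi_S$.** Put $q=10N$ and write $G(p)^2=\sum_\nu c_\nu p^\nu$. Each monomial has degree $q$ and involves at most $q-2$ distinct variables. From now on all states range over $\operatorname{supp}\gamma$. Set

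$$\theta_x=\frac{\mu(x)}{\gamma(x)},\qquad\bar\theta=\sum_x\gamma(x)\theta_x^2.$$

For a set $T$ of at most $q-1$ states let

$$\Gamma_T=\bar\theta^{\,q-|T|-1}\Big(\bar\theta+\sum_{x\in T}(\bar\theta-\theta_x)\Big)\prod_{x\in T}\theta_x.$$

For an integer $L$ to be chosen, define

$$\mathcal F_0(\mu|\gamma)=-\sum_y\sum_\nu c_\nu\gamma^\nu\,\Gamma_{\operatorname{supp}\nu\cup\{y\}},$$

$$\Pi(\mu|\gamma)=\sum_{x,y}\mu(x)\mu(y)\gamma(x)\gamma(y)(\theta_x-\theta_y)^2\Big(\frac{\gamma(x)}{\gamma(y)}+\frac{\gamma(y)}{\gamma(x)}\Big)^L.$$

Both are polynomials in $\mu$ of degree at most $2q$. When they are expanded, a state $x$ enters only those monomials which contain $\mu(x)$. Both are therefore discrepancies of order $2q$. They are also unchanged when $\gamma$ is replaced by $c\gamma$.

At $\mu=\pi_S$ we have $\theta=1_S/Z_S$ and $\bar\theta=1/Z_S$. Thus $\Gamma_T$ equals $Z_S^{-q}$ if $T\subseteq S$, and zero otherwise. At the same point, the derivative of $\Gamma_T$ in $\theta_x$ with $\bar\theta$ held fixed vanishes for every $x\in S$, while $\partial\bar\theta/\partial\theta_x=2\gamma(x)/Z_S$. Hence

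$$\mathcal F_0(\pi_S|\gamma)=v(\gamma_S),\qquad\frac{\partial\mathcal F_0}{\partial\theta_x}(\pi_S|\gamma)=b\,\gamma(x)\quad(x\in S),\tag{6}$$

where $b$ does not depend on $x$.

**Step 3: the penalty controls the error.** We claim that there are $L$ and $C_K$, depending only on $K$, such that for every $\gamma$ and $\mu$ some non-empty $S$ satisfies

$$|\mathcal F_0(\mu|\gamma)-v(\gamma_S)|\le C_K\,\Pi(\mu|\gamma).\tag{7}$$

Implied constants in this step depend only on $K$. As a polynomial in the variables $\theta_x$ and $\gamma(x)$, the functional $\mathcal F_0$ has $O(1)$ monomials, with coefficients $O(1)$. Each monomial is a product, over at most $K$ states, of factors $\theta_x^i\gamma(x)^j$ with $1\le i\le D$ and $0\le j\le D$, for some $D=O(1)$. Take $L=KD+2$.

Let $x_*$ maximise $\mu$, and rescale $\gamma$ so that $\gamma(x_*)=\mu(x_*)\in[1/K,1]$. Put

$$r_x=\max(\gamma(x),1/\gamma(x)),\qquad S=\{x:\theta_x\ge1/2\},$$

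$$\Delta=\sum_{x\in S}r_x^{KD}(\theta_x-1)^2+\sum_{x\notin S}r_x^{KD}\theta_x.$$

Then $x_*\in S$ and $\theta_x\le r_x$. Also $\gamma\le2\mu$ on $S$, so $Z_S\in[1/K,2]$. Keeping only the terms with $y=x_*$ in $\Pi$ gives

$$\Pi\ge K^{-L-2}\sum_xr_x^{L-2}\theta_x(\theta_x-1)^2\ge\tfrac14K^{-L-2}\Delta.$$

It remains to bound the left side of (7) by $O(\Delta)$.

A factor $\theta_x^i\gamma(x)^j$ with $x\notin S$ is at most $\theta_xr_x^D\le\min(\Delta,\Delta^{1/K})$. A factor with $x\in S$ is $O(1+\Delta^{1/K})$, because $\gamma(x)\le2$, and $\theta_x\ge2$ implies $\theta_x^{KD}\le\Delta$. If $\Delta>1$, it follows that $\mathcal F_0=O(\Delta)$, which is enough since $|v|\le K$.

If $\Delta\le1$, all factors are bounded, and setting $\theta_x=0$ outside $S$ changes $\mathcal F_0$ by $O(\Delta)$. What remains is a polynomial in the bounded variables $(\theta_x,\gamma(x))_{x\in S}$. We have $\mu(S^c)\le\Delta$, and $|\theta_x-1|\le\sqrt\Delta$ on $S$. Consequently $Z_S=1+O(\sqrt\Delta)$ and $\theta_x-1/Z_S=O(\sqrt\Delta)$ on $S$. A Taylor expansion around $\theta=1_S/Z_S$, together with (6), gives

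$$\mathcal F_0(\mu|\gamma)=v(\gamma_S)+b\sum_{x\in S}\gamma(x)\Big(\theta_x-\frac1{Z_S}\Big)+O(\Delta)=v(\gamma_S)-b\,\mu(S^c)+O(\Delta).$$

Taking $x=x_*$ in (6) shows that $b=O(1)$, and (7) follows.

**Step 4: conclusion.** Let $\mathcal F=\mathcal F_0+(C_K+1)\Pi$. By (5), (6) and (7),

$$\mathcal F(\mu|\gamma)\ge v(\gamma_S)+\Pi(\mu|\gamma)\ge v(\gamma)=\mathcal F(\pi|\gamma).$$

Equality requires $S=\operatorname{supp}\gamma$ and $\Pi=0$. Then $\theta$ is positive and constant, so $\mu=\pi$. The order of $\mathcal F$ is $20N=O(K^{1/3})$. ∎

**Remark 1.** The kernel just constructed is unbounded, and for $K\ge3$ this cannot be avoided. The difference in (1) is unchanged by restricting $\gamma$, so it depends on $c$ alone and is additive in $\log c$. If $h$ is bounded, it must therefore vanish. Choose the state $x$ for which $\mathcal F(\delta_x|\cdot)$ is largest, and add it with mass tending to infinity to a target on two other states $y,z$. The minimum value tends to $\mathcal F(\delta_x|\cdot)$. By monotonicity, the minimum for the original target is at least $\mathcal F(\delta_x|\cdot)\ge\mathcal F(\delta_y|\cdot)$, so $\delta_y$ is a minimiser.

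**Remark 2.** Part (i) limits how quickly a gradient flow can restore an under-represented mode. Under its assumptions, consider the Fisher–Rao flow

$$\partial_t\mu_t=-\mu_t(\Psi_t-\mathbb E_{\mu_t}\Psi_t),\qquad\Psi_t=\frac{\delta\mathcal F}{\delta\mu}(\mu_t),\qquad\mu_0=(1-\eta)\pi_S+\eta\pi.$$

Since $\pi_S$ is a global minimiser, $\int_0^\infty\operatorname{Var}_{\mu_t}(\Psi_t)\,dt\le\mathcal F(\mu_0|\gamma)-\mathcal F(\pi_S|\gamma)\le C\eta$, with $C$ depending on $\mathcal F$ and $\gamma$. By Cauchy–Schwarz, $|\partial_t\mu_t(S^c)|^2\le\mu_t(S^c)\operatorname{Var}_{\mu_t}(\Psi_t)$. Hence

$$\mu_t(S^c)\le\eta\big(1+\tfrac12\sqrt{Ct}\big)^2,$$

and recovering the missing mass takes time at least of order $1/\eta$. The corresponding KL flow is $\mu_t\propto\pi^{1-e^{-t}}\mu_0^{e^{-t}}$, which needs time $\log\log(1/\eta)+O(1)$.

### 3.3 Targets on $\mathbb R^d$

On $\mathbb R^d$ we let the kernel inspect the target on a neighbourhood of each particle. Consider

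$$\mathcal F(\mu|\gamma)=\int h_\gamma\,d\mu^{\otimes m},$$

where $h_\gamma$ is symmetric and $h_\gamma(x_1,\dots,x_m)$ depends only on the restriction of $\gamma$ to the open balls $B(x_i,r)$, for a fixed $r>0$. This allows derivatives of any order, local integrals of $\gamma$, and Metropolis moves of bounded length. For a mixture $\gamma=\sum_ia_i\rho_i$, we write $\pi_S$ for the normalised mixture of the components in $S$.

For Gaussian components we need a continuity assumption. Let $\|\cdot\|_x$ be the $C^k$ norm on $\bigcup_iB(x_i,r)$, and assume that, for some $C$ and $k$,

$$\begin{aligned}|h_\gamma(x)|&\le C(1+\|\log\gamma\|_x)^k,\\|h_\gamma(x)-h_{\gamma'}(x)|&\le C(1+\|\log\gamma\|_x+\|\log\gamma'\|_x)^k\,\|\log\gamma-\log\gamma'\|_x.\end{aligned}\tag{8}$$

The Stein kernel satisfies (8) when the base kernel and its derivatives up to order two are bounded.

**Proposition 2.**

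*(i) Let $\rho_1,\dots,\rho_K$ be probability densities whose supports are at mutual distance at least $r$, with $K\ge11000\,m^3$. Suppose that, on mixtures of these densities, $\mathcal F$ is given by convergent integrals, is proper and satisfies (1). Then $\mathcal F(\pi_S|\gamma)=\mathcal F(\pi|\gamma)$ for every such mixture and every $S$.*

*(ii) Suppose that $\mathcal F$ is proper and satisfies (1) and (8) on all finite mixtures of Gaussians with identity covariance. For any such mixture with fixed masses, and any $S$, the difference $\mathcal F(\pi_S|\gamma)-\mathcal F(\pi|\gamma)$ tends to zero as the distances between the centres tend to infinity.*

*Proof.* (i) The integral $\int h_\gamma\,d\rho_{i_1}\cdots d\rho_{i_m}$ depends only on the pairs $(i_l,a_{i_l})$. It is therefore a kernel in the sense of Definition 1, and Proposition 1 applies.

(ii) Take a sequence of configurations of centres whose distances diverge. Add further centres so that there are $K\ge11000\,m^3$ of them, say $z_1,\dots,z_K$, still with diverging distances. Let $\rho$ be the standard Gaussian density, $\rho_i=\rho(\cdot-z_i)$ and $z_{ij}=z_j-z_i$. For any fixed masses with $a_i>0$,

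$$\log\gamma(z_i+u)=\log(a_i\rho(u))+\log\Big(1+\sum_{j\ne i}\frac{a_j}{a_i}e^{u\cdot z_{ij}-|z_{ij}|^2/2}\Big).$$

The last term and its derivatives tend to zero locally uniformly in $u$. They are also bounded by polynomials in $|u|$, uniformly in the centres. Indeed, the exponents are at most $|u|^2/2$, and the derivatives are cumulants of $z_{ij}$ under the posterior law of the label $j$. Under this law, a label with $|z_{ij}|>4|u|$ has probability at most $(a_j/a_i)e^{-|z_{ij}|^2/4}$.

By (8) and dominated convergence, each integral $\int h_\gamma\,d\rho_{i_1}\cdots d\rho_{i_m}$ stays bounded. Moreover, it changes by $o(1)$ when the components other than $i_1,\dots,i_m$ are deleted from $\gamma$. The limits along any free ultrafilter thus define a discrepancy on $K$ states, which is proper and satisfies (1). By Proposition 1 the difference tends to zero along every free ultrafilter, and hence along the sequence. ∎

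The exponent in (i) is again sharp. Suppose that the support of the target consists of at most $K$ pieces, of diameter less than $r$ and at mutual distance at least $r$. A local kernel can tell which particles share a piece, and can compute the mass of that piece. The exchangeable discrepancy of Section 3.2 then applies wherever the pieces lie. It is minimised exactly when $\mu$ gives every piece its correct probability.

## 4 Alternative Conditions

Crucinio (2025) also considers a relaxation of (1), which we write as

$$\mathcal F(\mu|c\gamma)-\alpha(c)\mathcal F(\mu|\gamma)\quad\text{is independent of }\mu,\tag{9}$$

for a function $\alpha:(0,\infty)\to(0,\infty)$. Under (9), a wrong normalising constant changes only the speed of a gradient flow. Power divergences satisfy (9) with $\alpha(c)=c^{-s}$ for a continuum of exponents $s$. With a fixed number of particles, only finitely many exponents are possible.

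**Proposition 3.** *Fix $m$ and $\alpha$. A strictly proper discrepancy of order $m$ satisfying (9) exists for every $K$ if and only if $\alpha(c)=c^{-s}$ with $s\in\{1,\dots,m-1\}$.*

*Proof.* For such $s$, the functional $\sum_x\mu(x)^{s+1}/\gamma(x)^s$ has order $s+1\le m$ and satisfies (9). It is strictly proper by Jensen's inequality.

Conversely, for each large $K$ take an exchangeable discrepancy with the stated properties, and let $\ell$ be as in Lemma 1. Strict properness and Step 1 of Section 3.1 give $\ell(1)>\ell(1,1)\ge0$. We may thus rescale $h$ so that $\ell(1)=1$. By Lemma 1, $\alpha(c)=\ell(c)$ and $\alpha$ is multiplicative.

Suppose that $Z(b)\le Z(a)$ and $|a|+m|b|\le K-60m^3$. Applying (3) to $m$ copies of $b$ gives $W(a)\le2^m((m+1)Z(a))^m\ell(b)$. That is,

$$\ell(a)\le B\,\ell(b),\qquad B=(2m+2)^m.\tag{10}$$

In particular $\alpha$ is bounded on $[1,\infty)$. Being multiplicative, it has the form $\alpha(c)=c^{-s}$.

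By (2), $W(1^{[n]})$ is a polynomial in $n$ of degree at most $m-1$ with no constant term. So $\ell(1^{[n]})=Q_K(1/n)$, where $\deg Q_K\le m-1$ and $Q_K(0)=0$. Apply (10) in both directions to $1^{[n]}$ and the one-element list $(n)$. For each $n$ and all large $K$, this gives

$$B^{-1}\le n^sQ_K(1/n)\le B.$$

The polynomials $Q_K$ are thus bounded at $m$ points, and a subsequence converges to a polynomial $Q$ satisfying these inequalities for every $n$. Hence $s$ is the order of the zero of $Q$ at the origin, which is an integer between 1 and $m-1$. ∎

## 5 Discussion

Proposition 1 measures the cost of condition (1) for kernel discrepancies of arbitrary order. Two particles identify the target if $Z$ is known, or if $Z$ may rescale time. If the flow must be exactly independent of $Z$, the number rises to $\Theta(K^{1/3})$. When the number of modes is unrestricted, Proposition 2 shows that no proper local kernel satisfying (1) penalises mode collapse as KL does.

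The construction in Section 3.2 establishes the threshold, but we do not propose it as an algorithm. Its kernel is very large, and we make no claim about the convergence of its flows. Our lower bounds do not cover losses which use an unbounded random number of particles, the density of $\mu$, or evaluations of the target far from all particles. For non-integer $s>0$, Proposition 3 shows that the required order is unbounded in $K$, and we have not determined its rate of growth.

## References

S. Aaronson, R. Kothari, W. Kretschmer and J. Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. *Computational Complexity Conference*, 2020. arXiv:1904.08914.

G. Brassard, P. Høyer and A. Tapp. Quantum cryptanalysis of hash and claw-free functions. *LATIN*, 1998.

Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart. Sampling via gradient flows in the space of probability measures. arXiv:2310.03597, 2023.

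F. R. Crucinio. A note on the unique properties of the Kullback–Leibler divergence for sampling via gradient flows. arXiv:2507.04330, 2025.

R. Frongillo, D. Kimpara and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.

J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

I. Gulrajani, C. Raffel and L. Metz. Towards GAN benchmarks which require generalization. *ICLR*, 2019. arXiv:2001.03653.

A. Korba, P.-C. Aubin-Frankowski, S. Majewski and P. Ablin. Kernel Stein discrepancy descent. *ICML*, 2021.

X. Liu, A. B. Duncan and A. Gandy. Using perturbation to improve goodness-of-fit tests based on kernelized Stein discrepancy. *ICML*, 2023. arXiv:2304.14762.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

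J. Xu. Mode collapse is cheap to detect: a ground-truth-free pre-flight check for neural samplers. arXiv:2609.26272, 2026.

M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

M. Zhang, O. Key, P. Hayes, D. Barber, B. Paige and F.-X. Briol. Towards healing the blindness of score matching. arXiv:2209.07396, 2022.

## A Proof of Lemma 2

Let $A=4m^3$, and for $1\le j\le m$ set $y_j=A/j^2$ and $n_j=\lfloor y_j\rfloor$. For $i\ne j$,

$$\frac1{|y_i-y_j|}=\frac{i^2j^2}{A|i-j|(i+j)}\le\frac{j^2}{4m^2}\le\frac14.$$

Therefore $|n_i-n_j|\ge|y_i-y_j|-1\ge e^{-j^2/(2m^2)}|y_i-y_j|$. In particular, the $n_j$ are distinct integers in $[1,A]$.

Lagrange interpolation of $P(x)/x^k$ at the points $1/n_k,\dots,1/n_m$ gives

$$P(1/n)=\sum_{j=k}^mP(1/n_j)\Big(\frac{n_j}n\Big)^k\prod_{\substack{k\le i\le m\\i\ne j}}\frac{1/n-1/n_i}{1/n_j-1/n_i}.$$

Since $n\ge n_i$ for $i\ge k$, each factor in the product has absolute value at most

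$$\frac{n_j}{|n_i-n_j|}\le e^{j^2/(2m^2)}\frac{i^2}{|i^2-j^2|}.$$

Over the full range of indices,

$$\prod_{\substack{1\le i\le m\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}=2\prod_{l=1}^j\Big(1-\frac j{m+l}\Big)\le2e^{-j^2/(2m)}.$$

Omitting the indices $i<k$ multiplies this product by at most $j^{2k-2}/((k-1)!)^2$. The exponential factors cancel, so the absolute values of the coefficients of the $P(1/n_j)$ sum to at most

$$\frac{2(A/n)^k}{((k-1)!)^2}\sum_{j\ge k}\frac1{j^2}\le\frac{4k(A/n)^k}{(k!)^2}\le\Big(\frac{e^2A}{k^2n}\Big)^k.$$

The last step uses $k!\ge2\sqrt k\,(k/e)^k$. Since $4e^2<30$, the lemma follows. ∎

## B Proof of Lemma 3

All constants in this appendix, including those implied by $\asymp$ and $O$, are absolute.

**Construction.** Let $T_N$ be the Chebyshev polynomial of degree $N$, and set

$$\varphi(x)=\frac{1-T_N(1-2x)/T_N(1+2/N^2)}{1+N^2x}.$$

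The numerator vanishes at $x=-1/N^2$, so $\varphi$ is a polynomial of degree $N-1$. Since $T_N$ is convex on $[1,\infty)$ and $T_N'(1)=N^2$, we have $T_N(1+2/N^2)\ge3$. Thus $2/3\le(1+N^2x)\varphi(x)\le4/3$ on $[0,1]$.

Let $R(x)$ be the multiple of $N^{-6}+N^2\int_x^1\varphi(u)^4du$ for which $R(0)=1$. It is a polynomial of degree at most $4N$. Writing $\bar x=x+N^{-2}$, we have on $[0,1]$

$$R(x)\asymp(1+N^2x)^{-3},\qquad-R'(x)/R(x)\asymp1/\bar x.$$

Integrating the second relation gives constants $\beta,c>0$ such that, for $x\in[0,1]$ and $0<t<1$,

$$\begin{aligned}R(x)\le R((1-t)x)&\le(1-t)^{-\beta}R(x),\\R((1-t)x+t)&\le\big(1-c\min(1,t/\bar x)\big)R((1-t)x).\end{aligned}\tag{11}$$

For $0\le j\le N$ let $\omega_j=\binom{j+2}2/\binom{N+3}3$. These weights sum to one, and $\omega_j=O((j+1)^2/N^3)$. Let $X_j$ be the $p$-mass of the set of values taken by $j$ independent draws from $p$. Define

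$$H(p)=\sum_{j=0}^N\omega_j\,\mathbb E R(X_j),\qquad G(p)=1-H(p).$$

**The first two properties.** We have $1-R(X_0)=0$, and for $j\ge1$

$$\mathbb E[1-R(X_j)]=\sum_{x_1,\dots,x_j}p(x_1)\cdots p(x_j)\,(1-R)\Big(\sum_{y\in\{x_1,\dots,x_j\}}p(y)\Big).$$

As $1-R$ has no constant term, every monomial contains a repeated variable and has degree at most $5N$. Multiplying the monomials by powers of $\sum_xp(x)$ makes $G$ homogeneous of degree $5N$, without changing its values on the simplex. The second property follows from $0\le R\le1$ and $H(\delta_x)\le\omega_0+R(1)=O(N^{-3})$.

**The third property.** Let $p'=(1-t)p+t\delta_y$. We must show that $H(p')\le H(p)+O(N^{-3})$.

Draw $I$ from $\omega$, then draw $I$ points from $p'$, and let $I'$ be the number of them which differ from $y$. Given $I$ and $I'=j$, the mass of the observed set is distributed as $(1-t)X_j$ if $I=j$, and as $(1-t)X_j+t$ otherwise. We have $\mathbb P(I=I'=j)=\omega_j(1-t)^j$. The identity $\binom{i+2}2\binom ij=\binom{j+2}2\binom{i+2}{j+2}$ also gives

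$$\mathbb P(I'=j)\le\omega_j(1-t)^j\sum_{i\ge j}\binom{i+2}{j+2}t^{i-j}=\omega_j(1-t)^{-3}.$$

*Case $t\ge1/N$.* The event $I>I'$ contributes at most $R(t)=O(N^{-3})$ to $H(p')$. For $j\ge\beta$, (11) gives $(1-t)^jR((1-t)x)\le R(x)$, so the events $I=I'=j$ together contribute at most $H(p)$. The indices $j<\beta$ have total weight $O(N^{-3})$.

*Case $t<1/N$.* We have $H(p')\le\sum_j\omega_j\,\mathbb E\psi_j(X_j)$, where

$$\psi_j(x)=(1-t)^jR((1-t)x)+\big[(1-t)^{-3}-(1-t)^j\big]R((1-t)x+t).$$

Since $jt\le1$, the square bracket is at least $(j+1)t/2$. Using (11) and $t\le1/2$, we obtain constants $C_1,c_1>0$ such that

$$\psi_j(x)-R(x)\le tR(x)\big[C_1-c_1(j+1)\min(1,t/\bar x)\big].$$

The indices with $j+1<C_1/c_1$ have total weight $O(N^{-3})$, and for them the right side is at most $C_1$. For the other indices, the right side is positive only if $t<C_1\bar x/(c_1(j+1))$. It is then

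$$O\Big(\frac{\bar xR(x)}{j+1}\Big)=O\Big(\frac1{N^2(j+1)}\Big).$$

Finally $\sum_j\omega_j/(j+1)=O(1/N)$, so $H(p')\le H(p)+O(N^{-3})$ in this case too. ∎
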